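# A Generalized Reduced Linear Program of Almost Second Order for Degenerate Controlled Diffusions

Claude

*Autonomous unpublished manuscript*

## Abstract

The generalized reduced linear program (GRLP) of Lakshminarayanan and Bhatnagar replaces the Bellman inequalities by nonnegative averages of them. We give an explicit choice of features and averages for controlled diffusions on the $D$-dimensional torus with finitely many actions. The diffusion may be controlled and arbitrarily degenerate, and the optimal value function may have kinks.

We assume $C^2$ coefficients and running rewards. We prove that the error of the computed value function and the loss of the computed randomized policy, both averaged over the initial state, converge with any prescribed order below two in the spatial mesh. This holds for every finite horizon. It also holds for discount rates above a threshold that depends on the order, the dimension and the Lipschitz constants of the dynamics.

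To reach accuracy $\varepsilon$, the method reads the model at $O(\varepsilon^{-D/2})$ states, which is optimal. For any $\theta>0$, it can be run in $\tilde O(\varepsilon^{-D/2-2-\theta})$ operations per action in the discounted case, and in $\tilde O(\varepsilon^{-D/2-5-\theta})$ for a finite horizon.

## Introduction

An approximate dynamic programming method has two tasks. *Prediction* asks for an approximation to the optimal value function $J^*$, and *control* asks for a policy whose value is close to $J^*$. Lakshminarayanan and Bhatnagar [1] proposed the GRLP for both. It uses a feature matrix $\Phi$ for the value function and a nonnegative matrix $W$ that averages the constraints. They observed that $W$ acts as a feature matrix for the Lagrange multipliers, and they chose it heuristically.

We study this choice for controlled diffusions, where the main difficulty is that $J^*$ need not be differentiable. The usual convergence theory relies on monotone schemes and gives order at most $1/2$ for Lipschitz data. To our knowledge, no scheme has been proved to have order above one for general degenerate problems without a smoothness assumption on the solution.

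We show that a GRLP has order almost two. Under the assumptions stated in the abstract, our contributions are the following.

1) We bound the sum of the prediction and control errors, in the $L_1$-norm, by $O(\delta^2)$. The finest spatial mesh has size $\delta^{1+2\eta}$, where $\eta>0$ is arbitrary.

2) The features are cell indicators and the columns of $W$ are B-splines. Neither depends on the model or on the optimal policy.

3) The exponent $D/2$ in the cost is optimal. It is attained exactly by the number of model evaluations, and up to a constant independent of $D$ by the running time.

The optimal occupation measure can be singular, so we do not approximate it. We instead apply one nearly optimal control process to a whole cloud of initial states of width $\delta$. The first-order change in reward cancels across the cloud. The cloud also keeps controlled logarithmic derivatives, which lets us write it, very accurately, as a *nonnegative* combination of B-splines.

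## I. Markov Decision Processes in Continuous Time

The state space is $S=\mathbb R^D/\mathbb Z^D$ and the action set is $A=\{1,\dots,d\}$. Action $a$ has a drift $b_a:S\to\mathbb R^D$, a diffusion coefficient $\sigma_a:S\to\mathbb R^{D\times D}$ and a reward rate $g_a:S\to[0,1]$. Its generator is

$$L_aJ=\tfrac12\operatorname{tr}(\sigma_a\sigma_a^\top\nabla^2J)+b_a\cdot\nabla J,$$

and $L_a^*$ denotes the formal adjoint. No ellipticity is assumed, so deterministic control is included.

**Definition 1:** A policy is a progressively measurable process $u_t$, $t\ge0$, whose values are probability distributions on $A$. It is defined on a filtered probability space carrying independent $D$-dimensional Brownian motions $B^1,\dots,B^d$. The state $X_t=X_t(x)$ solves

$$dX_t=\sum_a u_t(a)b_a(X_t)\,dt+\sum_a\sqrt{u_t(a)}\,\sigma_a(X_t)\,dB^a_t,\qquad X_0=x. \tag{1}$$

Thus a randomized action has generator $\sum_a u_t(a)L_a$, as is usual for relaxed controls. We set

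$$J_u(x)=\mathbf E\int_0^\infty\omega(t)\sum_a u_t(a)g_a(X_t(x))\,dt,\qquad J^*(x)=\sup_uJ_u(x).$$

Here $\omega(t)=e^{-\beta t}$ in the *discounted* case and $\omega(t)=\mathbf 1\{t\le T\}$ in the *finite-horizon* case. We write $\tau=\int\omega$, so that $0\le J_u\le\tau$.

We write $\langle\cdot,\cdot\rangle$ for integration over $S$ and $\|\cdot\|_1$ for the Lebesgue $L_1$-norm. For a probability measure $c$, we let $\|J\|_{1,c}=\int|J|\,dc$. The point mass at $x$ is $e_x$. Tensors carry the Frobenius norm.

Fix $\eta\in(0,1]$ and put $s=5+\lceil8/\eta\rceil$. Let $\delta\in(0,1]$ be the resolution.

**Assumption 1:** For every $a$, we have $g_a\in C^2$ and $b_a,\sigma_a\in C^{s+2}$, with

$$\|\nabla^jg_a\|_\infty\le M\quad(j\le2),\qquad \|\nabla b_a\|_\infty+\|\nabla\sigma_a\|_\infty^2\le\Lambda,$$

$$\|\nabla^jb_a\|_\infty,\ \|\nabla^j\sigma_a\|_\infty\le M\max(1,\delta^{2-j})\quad(j\le s+2).$$

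Fixed smooth dynamics satisfy this for all $\delta$. In Section VII we use the dependence on $\delta$ to treat dynamics that are only $C^2$.

**Assumption 2:** In the discounted case $\beta>\kappa\Lambda$, where $\kappa=\kappa(D,\eta)$ is the constant of Lemma 5. Nothing further is assumed in the finite-horizon case.

Constants $C$ depend only on $D,\eta,M,\Lambda$ and $\tau$. In particular, they do not depend on $\delta$, $d$, $c$ or the policy. Throughout, $\delta$ is below a threshold that depends on the same quantities.

## II. Approximate Linear Programming and Earlier Schemes

### A. Constraint reduction

The approximate linear program minimizes $\langle\Phi r,c\rangle$ subject to all the Bellman inequalities. De Farias and Van Roy [2] bound its $L_1$ error by a multiple of the best weighted max-norm error available in the span of $\Phi$. Their constraint sampling result [3] uses a distribution derived from the optimal policy.

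The analyses of averaged constraints in [1] and [4] keep the max-norm term and add a second term for the reduction. For piecewise polynomials of fixed degree on a mesh of size $h$, a kink inside a cell already makes the max-norm term of order $h$.

Abbasi-Yadkori et al. [5] approximate the dual variables instead. They penalize violation of the flow equations and obtain a policy by normalization. We use both ideas. For diffusions, the underlying duality goes back to Fleming and Vermes [6], and Vieten and Stockbridge [7] prove convergence of a finite element version in one dimension.

### B. Rates for Bellman equations

Krylov [9] proved order $1/2$ for a class of finite-difference schemes with Lipschitz coefficients, and this is sharp for that class. Barles and Jakobsen [10] treat general monotone schemes. Semi-Lagrangian schemes with linear interpolation allow arbitrary degeneracy, but are at most first-order accurate [11]. These error bounds use the max-norm and weaker smoothness assumptions than ours.

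Smears and Süli [12] obtain high order for uniformly elliptic equations with Cordes coefficients and sufficiently regular solutions. The closest work in spirit is that of Lin and Tadmor [13]. For first-order equations with convex Hamiltonians, they bound the $L_1$ error by the truncation error, provided that the approximations satisfy a semiconcavity bound.

**Motivation for our work:** These results leave two questions.

- Can a fixed choice of $W$ beat the first-order limit of max-norm approximation, for arbitrarily degenerate dynamics?
- Can the same program produce a policy of the same accuracy?

We answer both affirmatively under the assumptions above.

## III. Generalized Reduced Linear Program

**Stages.** We treat both criteria together by randomizing the horizon, following Carr [14]. In the discounted case put $n=1$. In the finite-horizon case put $n=\lceil\delta^{-4}\rceil$ and $\beta=n/T$. In both cases $\tau=n/\beta$.

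Consider a Poisson clock of rate $\beta$, and let $\Theta$ be the time of its $n$-th ring. Define

$$\omega_l(t)=e^{-\beta t}\frac{(\beta t)^{l-1}}{(l-1)!},\qquad \bar\omega(t)=\sum_{l=1}^n\omega_l(t)=\mathbf P(\Theta>t).$$

Fix $\mu>\kappa\Lambda$, with $\mu<\beta$ in the discounted case. Then

$$\int|\bar\omega-\omega|\,dt\le\tau\delta^2,\qquad \int(\omega+\bar\omega)e^{\mu t}dt\le C,\qquad 1+\beta\le C\delta^{-4}. \tag{2}$$

In the discounted case this is immediate, since $\bar\omega=\omega$. In the finite-horizon case the first integral equals $\mathbf E|\Theta-T|\le T/\sqrt n$, and $\mathbf Ee^{\mu\Theta}=(1-\mu T/n)^{-n}$ is bounded.

**Features.** Let

$$h_W=1/\lceil\delta^{-1-\eta}\rceil,\qquad h_\Phi=1/\lceil\delta^{-1-2\eta}\rceil.$$

The columns $\phi_j$ of $\Phi$ are the indicators of the cubes of a uniform mesh of size $h_\Phi$.

Let $N_s$ be the $s$-fold convolution of the indicator of $[-\frac12,\frac12]^D$, that is, the B-spline of order $s$. The columns of $W$ are the probability densities

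$$w_i(y)=h_W^{-D}N_s\big((y-x_i)/h_W\big),$$

where $x_i$ runs over the grid of spacing $h_W$ in $S$. They belong to $C^{s-2}$ and satisfy

$$\|\partial^\gamma w_i\|_1\le Ch_W^{-|\gamma|},\qquad|\gamma|\le s-1. \tag{3}$$

**Smoothing kernel.** Let $K_\delta$ be the even probability density on $S$ proportional to $v^{-(D+2)}$, where $v(z)=\delta^2+\sum_e\sin^2(\pi z_e)$. Taking $z\in[-\frac12,\frac12]^D$, we have

$$\int|z|^2K_\delta(z)\,dz\le C\delta^2,\qquad|\partial^\gamma K_\delta|\le C\delta^{-|\gamma|}K_\delta\quad(|\gamma|\le s). \tag{4}$$

The first bound follows from $v\asymp\delta^2+|z|^2$, and the second from $|\partial^\gamma v|\le C\delta^{-|\gamma|}v$.

Given a probability measure $c$, put $c_\delta=K_\delta*c$. The variables of the GRLP are $r=(r^1,\dots,r^n)$, with $r^{n+1}=0$ and $\chi=\{r:\|r\|_\infty\le3\tau\}$. The program is

$$\begin{aligned}
&\min_{r\in\chi}\ \langle\Phi r^1,c_\delta\rangle\\
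&\text{s.t. }\ \langle\Phi r^l,(\beta-L_a^*)w_i\rangle\ \ge\ \langle g_a+\beta\Phi r^{l+1},w_i\rangle\qquad\forall\,l,i,a.
\end{aligned}\tag{5}$$

It has $nh_\Phi^{-D}$ variables and $ndh_W^{-D}$ averaged constraints. For $n=1$ these are the inequalities $\beta J\ge g_a+L_aJ$, averaged against the $w_i$ and written in weak form.

For multipliers $q=(q^l_{ia})\ge0$, define

$$\lambda^l_a=\sum_iq^l_{ia}w_i,\qquad\nu^l=\sum_a\lambda_a^l,\qquad G(q)=\sum_{l,a}\langle g_a,\lambda^l_a\rangle.$$

With the convention $\beta\nu^0=c_\delta$, the *flow residuals* are

$$\rho^l=\beta\nu^{l-1}-\sum_a(\beta-L_a^*)\lambda_a^l.$$

The Lagrangian of (5) is the objective plus the $q$-weighted sum of the right sides minus the left sides. It equals

$$\mathcal L_c(r,q)=G(q)+\sum_l\langle\Phi r^l,\rho^l\rangle. \tag{6}$$

**Definition 2:** For $q\ge0$, let

$$u^l(a|x)=\frac{\lambda^l_a(x)+\delta^2/(\beta d)}{\nu^l(x)+\delta^2/\beta}.$$

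The policy $u_q$ runs an independent Poisson clock of rate $\beta$. After $l-1$ rings it uses the feedback $u^{\min(l,n)}(\cdot|X_t)$. In the discounted case, $u_q$ is a stationary feedback policy.

**Definition 3:** A pair $\hat r\in\chi$, $\hat q\ge0$ is *nearly optimal* if

$$\max_{q\ge0,\ \|q\|_1\le4\tau}\mathcal L_c(\hat r,q)\ \le\ \min_{r\in\chi}\mathcal L_c(r,\hat q)+\delta^2. \tag{7}$$

Its outputs are $\hat J_c=K_\delta*\Phi\hat r^1$ and $\hat u=u_{\hat q}$.

By linear programming duality, every exact primal-dual solution of (5) is nearly optimal.

## IV. Transport of Smooth Densities

In this section the process $u$ is held fixed while the initial state varies. This is the device behind the classical semiconvexity estimates for value functions [8].

We use the following case of [15, Theorem 4.6.5]. An Itô equation whose progressively measurable coefficients are bounded in $C^{s+2}$ generates a flow of $C^{s+1}$ diffeomorphisms. The derivatives of the flow solve the formally differentiated equations. By periodicity and uniqueness, $x\mapsto X_t(x)$ is then a diffeomorphism of $S$. Put

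$$Z_0=(\nabla X_t)^{-1},\qquad Z_1=\nabla X_t,\qquad Z_j=\delta^{j-2}\nabla^jX_t\quad(2\le j\le s+1).$$

**Lemma 4:** For each $p\ge2$ there is $\kappa_p$, depending only on $p$ and $s$, such that for every $\mu'>\kappa_p\Lambda$,

$$\mathbf E|Z_j(t,x)|^p\le C_{p,\mu'}\,e^{\mu't}$$

for all $j,t,x$ and all policies.

*Proof:* Suppose that an Itô process $Z$ has drift bounded by $\Lambda|Z|+F$ and diffusion coefficient bounded by $\sqrt\Lambda|Z|+F$. Put $V=(1+|Z|^2)^{p/2}$. By Itô's formula and Young's inequality, for any $\epsilon_0>0$ the drift of $V$ is at most

$$(p^2\Lambda+\epsilon_0)V+C_{p,\epsilon_0}F^p. \tag{8}$$

Write $dZ_1=H_0Z_1\,dt+\sum_{k\ge1}H_kZ_1\,dB_k$, where the $B_k$ list the scalar Brownian motions. Since $u_t$ is a probability vector, $|H_0|+\sum_{k\ge1}|H_k|^2\le\Lambda$. The inverse satisfies

$$dZ_0=Z_0\Big(-H_0+\sum_{k\ge1}H_k^2\Big)dt-\sum_{k\ge1}Z_0H_k\,dB_k.$$

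So (8) applies to $Z_0$ and $Z_1$ with $F=0$.

For $j\ge2$, the process $Z_j$ starts at zero and solves the same linear equation as $Z_1$, with added forcing. The forcing consists of terms

$$\delta^{j-2}\,\nabla^eb_a(X_t)\big[\nabla^{j_1}X_t,\dots,\nabla^{j_e}X_t\big],\qquad e\ge2,\quad j_1+\dots+j_e=j,$$

weighted by $u_t(a)$, and of the same terms for $\sigma_a$, weighted by $\sqrt{u_t(a)}$. We have $|\nabla^eb_a|,|\nabla^e\sigma_a|\le M\delta^{2-e}$ and $|\nabla^iX_t|\le\delta^{1-i}|Z_i|$. The powers of $\delta$ therefore cancel, and (8) applies with

$$F=C\Big(1+\sum_{1\le i<j}|Z_i|\Big)^j.$$

The lemma follows by induction on $j$, for all $p$ at once, using localization and Gronwall's inequality. ∎

For a positive probability density $f\in C^s$, define

$$I(f)=\sum_{|\gamma|\le s}\int_S\left|\frac{\delta^{|\gamma|}\partial^\gamma f}{f}\right|^sf.$$

The term $\gamma=0$ gives $I(f)\ge1$.

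**Lemma 5:** There is $\kappa=\kappa(D,\eta)\ge4$ such that the following hold for $\mu>\kappa\Lambda$ and every policy.

(a) Let $f_t$ be the random density of the image of $K_\delta(\cdot-x)$ under $X_t$. Then $\mathbf E\,I(f_t)\le Ce^{\mu t}$.

(b) The function $\bar g_t(y)=\mathbf E\sum_au_t(a)g_a(X_t(y))$ satisfies

$$|\bar g_t(y+z)-\bar g_t(y)|\le C|z|e^{\mu t},\qquad|\bar g_t(y+z)+\bar g_t(y-z)-2\bar g_t(y)|\le C|z|^2e^{\mu t}.$$

*Proof:* (a) The change of variables formula gives $f_t\circ X_t=f_0/\det\nabla X_t$. Let $\mathcal P$ be the algebra of polynomials in the entries of

$$Z_0,\qquad\delta^{j-1}\nabla^jX_t\ \ (j\ge2),\qquad\delta^{|\gamma|}\partial^\gamma f_0/f_0.$$

The operator $\delta\partial_e$ maps each generator into $\mathcal P$, and raises the highest order of differentiation by one. For $Z_0$ this follows from $\partial_eZ_0=-Z_0(\partial_e\nabla X_t)Z_0$. Moreover,

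$$\delta\partial_e\log(f_t\circ X_t)=\frac{\delta\partial_ef_0}{f_0}-\operatorname{tr}(Z_0\,\delta\partial_e\nabla X_t)\in\mathcal P.$$

For any differentiable $F$ we have $(\nabla F)\circ X_t=Z_0^\top\nabla(F\circ X_t)$. Induction on $|\gamma|$ now gives

$$\big(\delta^{|\gamma|}\partial^\gamma f_t/f_t\big)\circ X_t=P_\gamma\in\mathcal P.$$

The polynomial $P_\gamma$ depends only on $D$ and $\gamma$. It involves derivatives of $X_t$ up to order $|\gamma|+1$ and derivatives of $f_0$ up to order $|\gamma|$. Hence

$$\mathbf E\,I(f_t)=\sum_{|\gamma|\le s}\int\mathbf E|P_\gamma(y)|^sf_0(y)\,dy.$$

The generators involving $f_0$ are bounded by (4). The others are $Z_0$ and $\delta Z_j$. Thus Lemma 4 applies with an exponent $p$ that depends only on $D$ and $s$.

(b) The first two derivatives of $g_a\circ X_t$ are bounded by $C(1+|Z_1|^2+|Z_2|^2)$. Apply Taylor's formula with integral remainder on each path, take expectations and use Lemma 4. ∎

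## V. Approximation of the Constraints

The first lemma shows that bounds on logarithmic derivatives allow high-order approximation with nonnegative coefficients. We write $\|f\|_{2,1}=\sum_{|\gamma|\le2}\|\partial^\gamma f\|_1$.

**Lemma 6:** For every positive probability density $f\in C^s$ there are coefficients $q_i(f)\ge0$, continuous in $f$, such that $Qf=\sum_iq_i(f)w_i$ satisfies

$$\|f-Qf\|_{2,1}\le C\delta^6I(f).$$

*Proof:* We start from a standard quasi-interpolant; see [16]. Let $\square_i$ be the cube of side $h_W$ centered at $x_i$, and set

$$Uf=\sum_i\Big(\int_{\square_i}f\Big)w_i.$$

For polynomials $F$ of degree less than $s$, B-splines satisfy $\sum_{k\in\mathbb Z^D}F(k)N_s(\cdot-k)=F*N_s$. So on such polynomials, $U$ acts on $\mathbb R^D$ as convolution with a probability density. It is therefore the identity plus a nilpotent differential operator, and it has an inverse of the form

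$$P=\mathrm{Id}+\sum_{0<|\gamma|<s}a_\gamma h_W^{|\gamma|}\partial^\gamma,$$

where the $a_\gamma$ depend only on $D$ and $s$.

The operator $UP$ is local and reproduces polynomials of degree less than $s$. The Bramble–Hilbert lemma, summed over cubes, gives

$$\|f-UPf\|_{2,1}\le Ch_W^{s-2}\sum_{|\gamma|=s}\|\partial^\gamma f\|_1\le Ch_W^{-2}(h_W/\delta)^sI(f).$$

The last step uses Hölder's inequality and $I(f)\ge1$.

Now define $q_i(f)=\big(\int_{\square_i}Pf\big)_+$. Wherever $Pf<0$, we have $|Pf-f|\ge f$. Consequently

$$(Pf)_-\le f\,\big|(Pf-f)/f\big|^s.$$

The discarded coefficients thus have total size at most $\int(Pf)_-\le C(h_W/\delta)^sI(f)$. By (3), discarding them adds at most $Ch_W^{-2}(h_W/\delta)^sI(f)$ to the error. Finally,

$$h_W^{-2}(h_W/\delta)^s\le C\delta^{\eta(s-2)-2}\le C\delta^6.\qquad∎$$

The second lemma shows that the cell indicators detect almost all of a flow residual.

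**Lemma 7:** For $q\ge0$, let $R=\sum_{l,j}|\langle\phi_j,\rho^l\rangle|$. Then

$$\sum_l\|\rho^l\|_1\le3R+C\delta^2.$$

*Proof:* Put $p=s-3$. The Poincaré inequality on each cell gives

$$\|f\|_1\le\sum_j|\langle\phi_j,f\rangle|+h_\Phi\sum_{e=1}^D\|\partial_ef\|_1.$$

The Landau–Kolmogorov inequality in $L_1$ gives

$$h_\Phi\|\partial_ef\|_1\le\frac1{2D}\|f\|_1+Ch_\Phi^p\|\partial_e^pf\|_1.$$

Combining them,

$$\|f\|_1\le2\sum_j|\langle\phi_j,f\rangle|+Ch_\Phi^p\sum_e\|\partial_e^pf\|_1. \tag{9}$$

By (3), (4), Assumption 1 and the product rule,

$$\sum_l\|\partial_e^p\rho^l\|_1\le Ch_W^{-p-2}\big(1+(1+\beta)\|q\|_1\big).$$

Also $h_\Phi^ph_W^{-p-2}\le C\delta^{\eta(s-5)-2}\le C\delta^6$.

It remains to bound $\|q\|_1$. Since $\int L_a^*w_i=0$, we have $\int\rho^l=\beta\int\nu^{l-1}-\beta\int\nu^l$. Summing over stages gives $\beta\int\nu^l\le1+R$ for every $l$. Hence $\|q\|_1\le\tau(1+R)$.

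Applying (9) to each $\rho^l$ and using (2), we obtain

$$\sum_l\|\rho^l\|_1\le2R+C\delta^2(1+R).$$

The claim follows for small $\delta$. ∎

## VI. Error Bounds

We first show that the cone of $W$ contains nearly optimal flows.

**Lemma 8:** Let $c=e_x$. There is $q\ge0$ such that

$$\|q\|_1\le2\tau,\qquad G(q)\ge J^*(x)-C\delta^2,\qquad\sum_l\|\rho^l\|_1\le C\delta^2.$$

*Proof:* Choose a policy with $J_u(x)\ge J^*(x)-\delta^2$, and let $f_t$ be as in Lemma 5. Define

$$q^l_{ia}=\mathbf E\int_0^\infty\omega_l(t)\,u_t(a)\,q_i(f_t)\,dt.$$

Lemmas 5 and 6 give

$$\mathbf E\|f_t-Qf_t\|_{2,1}\le C\delta^6e^{\mu t}. \tag{10}$$

In particular, (2) gives $\|q\|_1\le\tau+C\delta^6\le2\tau$.

We next bound the reward. Since $K_\delta$ is even, (4) and Lemma 5(b) imply

$$\mathbf E\sum_au_t(a)\langle g_a,f_t\rangle=\int\bar g_t(x+z)K_\delta(z)\,dz\ge\bar g_t(x)-C\delta^2e^{\mu t}.$$

Integrating against $\bar\omega$, and using (10) and (2), gives $G(q)\ge J_u(x)-C\delta^2$.

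Finally, let $\varphi$ be smooth. Itô's formula, integrated over the initial density $f_0$, gives for almost every $t$

$$\frac d{dt}\mathbf E\langle\varphi,f_t\rangle=\mathbf E\sum_au_t(a)\langle\varphi,L_a^*f_t\rangle.$$

With $\omega_0=0$, we have $\omega_l'=\beta(\omega_{l-1}-\omega_l)$ and $\omega_l(0)=\mathbf 1\{l=1\}$. Integration by parts in time yields

$$0=\mathbf 1\{l=1\}\langle\varphi,f_0\rangle+\mathbf E\int_0^\infty\Big\langle\varphi,\ \beta\omega_{l-1}f_t-\omega_l\sum_au_t(a)(\beta-L_a^*)f_t\Big\rangle dt.$$

Replacing $f_t$ by $Qf_t$ inside the integral turns the right side into $\langle\varphi,\rho^l\rangle$. Assumption 1 gives $\|L_a^*f\|_1\le C\|f\|_{2,1}$. Taking the supremum over $|\varphi|\le1$, summing over $l$, and using (10) and (2), we get

$$\sum_l\|\rho^l\|_1\le C(1+\beta)\delta^6\int\bar\omega\,e^{\mu t}dt\le C\delta^2.\qquad∎$$

Conversely, every choice of multipliers gives a policy that nearly attains its dual objective.

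**Lemma 9:** For every $c$ and every $q\ge0$,

$$\min_{r\in\chi}\mathcal L_c(r,q)\le\langle J_{u_q},c_\delta\rangle+C\delta^2.$$

*Proof:* Put $\tilde\lambda_a^l=\lambda_a^l+\delta^2/(\beta d)$, and define $\tilde\nu^l,\tilde\rho^l,\tilde G$ from $\tilde\lambda$ as before. Then $\tilde G\ge G(q)$. Since $\|L_a^*1\|_1\le C$,

$$\sum_l\|\tilde\rho^l-\rho^l\|_1\le\delta^2+Cn\delta^2/\beta\le C\delta^2. \tag{11}$$

Fix $l$. Let $L^l=\sum_au^l(a|\cdot)L_a$, with semigroup $P^l_t$ and resolvent $\mathcal R^l=\int_0^\infty e^{-\beta t}P^l_t\,dt$. The feedback $u^l$ is positive and belongs to $C^{s-2}$, so the closed-loop coefficients in (1) are $C^3$. For $F\in C^2$, the function $P_t^lF$ is therefore a classical solution of the backward equation [8, Chapter 2]. Thus $\varphi_t=\int_0^te^{-\beta t'}P^l_{t'}F\,dt'$ belongs to $C^2$ and satisfies

$$(\beta-L^l)\varphi_t=F-e^{-\beta t}P_t^lF.$$

Integrate this against $\tilde\nu^l$, use $\tilde\nu^lu^l(a|\cdot)=\tilde\lambda^l_a$, and let $t\to\infty$. We obtain

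$$\Big\langle\mathcal R^lF,\ \sum_a(\beta-L_a^*)\tilde\lambda_a^l\Big\rangle=\langle F,\tilde\nu^l\rangle. \tag{12}$$

By uniform approximation, (12) holds for all continuous $F$. No quantitative bound on the derivatives of the feedback is needed here.

Set $V^{n+1}=0$ and

$$V^l=\mathcal R^l\Big(\sum_au^l(a|\cdot)g_a+\beta V^{l+1}\Big).$$

Then $0\le V^l\le\tau$, and $V^1$ is the expected undiscounted reward collected by $u_q$ before time $\Theta$. In the discounted case $V^1=J_{u_q}$. In the finite-horizon case $|V^1-J_{u_q}|\le\mathbf E|\Theta-T|\le\tau\delta^2$.

Apply (12) to the definition of each $V^l$ and sum over $l$. This gives

$$\langle V^1,c_\delta\rangle=\tilde G+\sum_l\langle V^l,\tilde\rho^l\rangle\ge G(q)-3\tau R-C\delta^2,$$

where we used (11) and Lemma 7. By (6), $G(q)-3\tau R$ is exactly $\min_{r\in\chi}\mathcal L_c(r,q)$. ∎

**Main Result 1: Prediction and control error bound**

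**Theorem 10:** Let Assumptions 1 and 2 hold, and let $\delta$ be small. For every probability measure $c$, the GRLP (5) is feasible, and every nearly optimal pair satisfies

$$\|J^*-\hat J_c\|_{1,c}+\|J^*-J_{\hat u}\|_{1,c_\delta}\ \le\ \langle K_\delta*J^*-J^*,c\rangle+C\delta^2. \tag{13}$$

In particular, for the uniform distribution $c$,

$$\|J^*-\hat J_c\|_1+\|J^*-J_{\hat u}\|_1\ \le\ C\delta^2\ \le\ Ch_\Phi^{2/(1+2\eta)}. \tag{14}$$

*Proof:* By Lemma 9 the dual objective is bounded above. Hence (5) is feasible.

Let $\zeta\ge0$ be the largest violation of a constraint of (5) at $\hat r$, with $\zeta=0$ if $\hat r$ is feasible. The left side of (7) equals $\langle\hat J_c,c\rangle+4\tau\zeta$. So Lemma 9 gives

$$\langle\hat J_c,c\rangle+4\tau\zeta\le\langle J_{\hat u},c_\delta\rangle+C\delta^2. \tag{15}$$

Now fix $x$ and take $q$ from Lemma 8. The constraints of (5) do not depend on $c$. Using (6) and $\|\Phi\hat r^l\|_\infty\le3\tau$, we obtain

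$$\hat J_c(x)+2\tau\zeta\ \ge\ \mathcal L_{e_x}(\hat r,q)\ \ge\ J^*(x)-C\delta^2.$$

It follows that, at every state,

$$|\hat J_c-J^*|\le\hat J_c-J^*+4\tau\zeta+C\delta^2.$$

Integrating against $c$ and applying (15),

$$\|\hat J_c-J^*\|_{1,c}\le\langle J_{\hat u},c_\delta\rangle-\langle J^*,c\rangle+C\delta^2.$$

Since $J_{\hat u}\le J^*$, we have

$$\langle J_{\hat u},c_\delta\rangle=\langle K_\delta*J^*,c\rangle-\|J^*-J_{\hat u}\|_{1,c_\delta}.$$

This proves (13). For uniform $c$ we have $c_\delta=c$ and $\int K_\delta*J^*=\int J^*$, which gives (14). ∎

The least upper bound projections of [1] solve one program for each state. The analogous construction here gives a pointwise bound.

**Corollary 1:** Fix a model with $C^{s+2}$ dynamics and $C^2$ rewards that satisfies Assumption 2. Let $\hat V(x)$ be the optimal value of (5) for $c=e_x$. Then $\|\hat V-J^*\|_\infty\le C\delta$. Moreover, for almost every $x$, we have $|\hat V(x)-J^*(x)|\le C_x\delta^2$ for all small $\delta$.

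*Proof:* By (13),

$$|\hat V(x)-J^*(x)|\le(K_\delta*J^*-J^*)(x)+C\delta^2.$$

By Lemma 5(b), the functions $J_u$, with the process $u$ held fixed, are uniformly Lipschitz and uniformly semiconvex. The same is true of their supremum $J^*$. The first claim follows from (4).

By Alexandrov's theorem, $J^*$ has a second-order expansion at almost every $x$. At such a point, $J^*(x+z)+J^*(x-z)-2J^*(x)\le C_x|z|^2$ for all $z$. The second claim again follows from (4). ∎

## VII. Complexity Bounds

We count operations on real numbers, including exponentials and logarithms. We use the following result on box-simplex games, due to Sherman [17] and sharpened by Jambulapati and Tian [18].

Consider a bilinear game, with linear terms, between $[-1,1]^k$ and the probability simplex in $\mathbb R^m$. Suppose that its $k\times m$ matrix has at most $N\ge k+m$ nonzero entries and that each column has $\ell_1$-norm at most $\Gamma$. Then a pair with duality gap at most $\epsilon_0$ can be computed in $O(N\Gamma/\epsilon_0)$ operations, up to logarithmic factors.

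**Main Result 2: Cost of solving problems with $C^2$ data**

**Theorem 11:** Fix $\theta>0$, and choose $\eta\in(0,1]$ with $(D+1)\eta<\theta$. Suppose that $b_a,\sigma_a,g_a$ have $C^2$-norms at most $M$, that $\|\nabla b_a\|_\infty+\|\nabla\sigma_a\|_\infty^2\le\Lambda$, and that Assumption 2 holds.

For small $\varepsilon$, the values of the data at $O(\varepsilon^{-D/2})$ states suffice to compute the coefficients of a function $\hat J$ and a policy $\hat u$ with

$$\|J^*-\hat J\|_1+\|J^*-J_{\hat u}\|_1\le\varepsilon.$$

Up to factors polylogarithmic in $d$, the number of operations is

- $O(d\,\varepsilon^{-D/2-2-\theta})$ in the discounted case;
- $O(d\,\varepsilon^{-D/2-5-\theta})$ in the finite-horizon case.

The policy applies the feedback of Definition 2 to an auxiliary state driven by the same noise as the system.

*Proof:* Take $\delta\asymp\sqrt\varepsilon$ with $1/\delta$ an integer. Replace each function $F\in\{b_a,\sigma_a,g_a\}$ by

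$$\tilde F(x)=\sum_{y\in\delta\mathbb Z^D}F(y)\,N_{s+4}\big((x-y)/\delta\big).$$

This operator is local and positive, and it reproduces affine functions. Subtracting the affine Taylor polynomial of $F$ at $x$ gives

$$|\tilde F-F|\le C\delta^2,\qquad|\nabla\tilde F-\nabla F|\le C\delta,\qquad|\nabla^j\tilde F|\le C\delta^{2-j}\quad(2\le j\le s+2).$$

For small $\delta$, the smoothed model satisfies Assumptions 1 and 2 with a larger $M$ and a slightly larger $\Lambda$. Hence (14) holds for it.

Let $X$ and $\tilde X$ be the states of the two models under the same process $u$, the same noise and the same initial state. Estimate (8) applies to $\delta^{-2}(X-\tilde X)$ with $p=2$ and constant forcing. Thus $\mathbf E|X_t-\tilde X_t|\le C\delta^2e^{\mu t}$.

The value of every policy therefore differs between the models by at most $C\delta^2$, and so do the optimal values. We run the smoothed model in closed loop and apply its action process to the true system. This proves the error bound.

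It remains to count operations. Every coefficient of (5) is the integral of a piecewise polynomial over a bounded number of boxes, and so costs $O(1)$ operations. Each cell meets the supports of $O(1)$ splines. The matrix therefore has $O(ndh_\Phi^{-D})$ nonzero entries.

After rescaling and adding one slack coordinate, finding a pair that satisfies (7) is a box-simplex game with $\epsilon_0=\delta^2$. By (3), we may take $\Gamma=C(\beta+h_W^{-2})$. Up to logarithmic factors, the cost is

$$ndh_\Phi^{-D}(\beta+h_W^{-2})\,\delta^{-2}.$$

This is $O(d\,\delta^{-D-4-2(D+1)\eta})$ in the discounted case and $O(d\,\delta^{-D-10-2D\eta})$ in the finite-horizon case. The choice of $\eta$ absorbs the logarithms of $1/\varepsilon$. ∎

**Main Result 3: Optimality of the exponent**

The matching lower bound is the classical bump argument of information-based complexity; see [19].

**Theorem 12:** Consider any algorithm, possibly adaptive and randomized, that evaluates the data at no more than $N$ states and then outputs a function and a policy. On the class of Theorem 11, with $d=2$, its worst-case expected prediction error and its worst-case expected control error in the $L_1$-norm are each at least $C^{-1}N^{-2/D}$.

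*Proof:* Let $b_a=\sigma_a=0$ and $p=\lceil(2N)^{1/D}\rceil$. Divide $S$ into $p^D$ equal cubes with corners $y_j$. Fix a smooth, nonzero function $\psi\ge0$, supported inside the unit cube, with $C^2$-norm at most $\min(M,1)/4$. Put $g_2=\min(M,1)/2$ and

$$g_1(x)=g_2+p^{-2}\sum_j\xi_j\,\psi\big(p(x-y_j)\big),$$

where the $\xi_j$ are independent uniform signs. Then $J^*=\tau\max(g_1,g_2)$.

At least half of the cubes are never inspected. Given the algorithm's observations and randomness, the signs of these cubes remain uniform. Let $x$ lie in such a cube, and put $\Delta=\tau p^{-2}\psi(p(x-y_j))$.

The two possible values of $J^*(x)$ differ by $\Delta$, so the expected prediction error at $x$ is at least $\Delta/2$. The losses of the output policy under the two signs add up to $\Delta$, so its expected loss at $x$ is $\Delta/2$. Integrating, both expected errors are at least $\frac\tau4p^{-2}\int\psi$. ∎

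## VIII. Discussion

### A. On Error Terms

The bound (13) contains no max-norm approximation term. Its place is taken by the smoothing error $K_\delta*J^*-J^*$, weighted by $c$. Near a kink this error is of order $\delta$, but its integral over $S$ is zero. Corollary 1 shows that kinks do not reduce the order at points where $J^*$ has a second-order expansion.

### B. On Constraint Reduction and Approximation

Lemma 8 makes precise, for diffusions, the view of $W$ in [1] as a feature matrix for the multipliers. It is enough for the cone of $W$ to approximate one nearly optimal occupation measure. Lemmas 5 and 6 supply such a measure for every model satisfying our assumptions. The accuracy then comes from the smoothness of $W$, which is why piecewise constant value features suffice.

The policy is obtained from the multipliers. We make no claim about the greedy policy of $\hat J_c$.

### C. On the Assumptions

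The state space has no boundary, and we do not treat exit or reflection problems. The constants depend on $D$ and $\eta$ and may be large. In particular, our discount threshold grows as the order approaches two.

For a finite horizon the order refers to the spatial mesh, and we have not optimized the number of stages. The policy is a feedback on the true state when the dynamics are $C^{s+2}$ and are used directly in (5). For dynamics that are only $C^2$, it uses the auxiliary state of Theorem 11.

## IX. Conclusion

We constructed a GRLP whose averaged prediction and control errors have order almost two for degenerate controlled diffusions on the torus. The result requires $C^2$ data, and either a finite horizon or a sufficiently large discount rate. It does not require differentiability of the optimal value function or knowledge of the optimal policy. The number of model evaluations is optimal. Whether the running time can be reduced to $\varepsilon^{-D/2-o(1)}$ remains open.
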